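\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptionA}{Assumption A}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Pc}{\mathcal P}
\newcommand{\sF}{\mathsf F}
\newcommand{\sA}{\mathsf A}
\newcommand{\sS}{\mathsf S}
\newcommand{\hf}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\my}{\mathrm{my}}
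\newcommand{\fw}{\mathrm{fw}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{The Cost of Myopic Trading with Small Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor facing linear price impact computes her frictionless optimal portfolio and executes each change of it like an isolated order, without forecasting later changes. We show that, for small impact, this myopic policy loses asymptotically at most twice as much expected utility as the best strategy. The impact may be temporary, or decay according to any convex kernel common to all assets. The frictionless portfolio need not be Markovian or a semimartingale. We assume that it is not smooth, and that its activity concentrates neither on rare events nor at the horizon. The result covers utilities with absolute risk aversion bounded above and below, in markets with bounded coefficients and positions. For temporary impact and H\"older continuous long-only portfolios, it also covers relative risk aversion bounded above and below, under moment conditions. Already for temporary impact, no rule without forecasts guarantees a smaller factor. In rough volatility models with Hurst index $H$, constant Sharpe ratio and temporary impact, the factor equals $2/(1+\sin\pi H)$.
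\end{abstract}

\section{Introduction}

Large investors usually split their trading problem in two. A portfolio manager decides which positions would be ideal if trading were free, and an execution desk works the resulting orders so as to limit their price impact. The desk is told what to trade now, but not what it will be asked to trade next. How much is lost by this division of labor?

For smooth diffusion models, Moreau, Muhle-Karbe and Soner \cite{MMS} found that nothing is lost at the leading order. For one risky asset with volatility $\sigma_t$ and small temporary impact $\lambda\Lambda_t$, they show under verification-type hypotheses that the trading rate
\begin{equation}\label{eq:mms}
\dot\theta_t=\sqrt{\frac{\sigma_t^2}{2\lambda\Lambda_tR_t}}\,(\theta^0_t-\theta_t)
\end{equation}
is asymptotically optimal. Here $\theta^0$ is the frictionless target and $R$ is the indirect risk tolerance. Formula \eqref{eq:mms} is the Almgren--Chriss rate \cite{AC} for the order $\theta^0_t-\theta_t$. It is \emph{myopic}, in that it uses no forecast of the target. Related expansions are known in concrete models \cite{GW}, for nonlinear impact \cite{CHM,BCE}, and for exponentially decaying impact \cite{EM}.

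In all of these works the target is an It\^o process, so that its moves over short horizons are essentially unpredictable. This excludes rough volatility \cite{GJR}, fractional signals, and rebalancing at announced dates. In quadratic models one should in general aim at a forecast of the target \cite{GP}, and Bank, Soner and Vo\ss{} \cite{BSV} point out that myopia need not remain asymptotically optimal for singular targets. Moreover, empirical price impact decays slowly \cite{BGPW}, so that successive orders interact. An execution desk that treats them one at a time ignores this interaction, too.

We show that the resulting damage is limited by a universal constant. Let $v^0$ and $v^\lambda$ be the maximal expected utilities without and with price impact, and let $v^{\my}$ be the expected utility of the myopic policy. Our main result, Theorem~\ref{thm:main}, implies that
\begin{equation}\label{eq:two}
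\limsup_{\lambda\to0}\frac{v^0-v^{\my}}{v^0-v^\lambda}\le 2 .
\end{equation}
This holds for any number of assets and for \emph{every convex decay kernel} common to them, including temporary, exponential and power-law impact. No Markov or semimartingale structure is imposed on the target, and the loss is not assumed to scale like a power of $\lambda$. We do require that the target is not smooth, and that its activity concentrates neither on rare events nor at the horizon. For utilities on the real line, coefficients and target are assumed to be bounded. For utilities on the half-line, we treat temporary impact and H\"older continuous long-only targets, under moment conditions. In both cases the relevant risk aversion is bounded above and below.

The bound \eqref{eq:two} comes from an exact leading-order decomposition. In units of marginal utility,
\begin{equation}\label{eq:three}
v^0-v^\lambda\sim\Hc+\Uc,\qquad v^0-v^{\my}\sim\Hc+\Uc+\Pc,\qquad \Uc+\Pc\le(1+o(1))\Hc .
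\end{equation}
Here $\Hc$ is the cost of tracking the target with hindsight. The terms $\Uc$ and $\Pc$ are the mean squares of the unpredictable and the predictable part of the target's move during the execution of an order. All three are explicit in terms of the frictionless solution. In particular, myopia is asymptotically optimal if and only if $\Pc$ is negligible, as it is for It\^o targets.

The constant two is the right one. For temporary impact, no rule that works without knowledge of the target's dynamics can guarantee less (Theorem~\ref{thm:minimax}). In this sense, \eqref{eq:mms} is minimax optimal well outside the class of models for which it was derived. The constant is also approached in familiar models. In the rough volatility models of Section~\ref{sec:rough} with temporary impact, the loss is of order $\lambda^H$, and the ratio in \eqref{eq:two} converges to
\[
\frac{2}{1+\sin\pi H}.
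\]
For $H=0.1$, myopia therefore increases the loss by about $53\%$.

Our proof rests on a fact from fluctuation theory. For a convex kernel, the trading cost is the Dirichlet form of a symmetric L\'evy process. The optimal execution schedule is the distribution function of the supremum of this process up to an exponential time. The Wiener--Hopf factorization shows that the reciprocal $A$ of the Fourier transform of this law satisfies $\operatorname{Re}A\ge1$, and this is precisely the inequality in \eqref{eq:three}. For quadratic preferences and constant coefficients, we obtain the factor two path by path and for impact of any size (Theorem~\ref{thm:const}). Convexity matters: for Gaussian decay, no finite factor exists. To reach general utilities and random coefficients, we localize in time and use convex duality.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:const} treats constant coefficients. The main results are stated in Section~\ref{sec:main}, compared with the literature in Section~\ref{sec:interp}, and proved in Sections~\ref{sec:proof} and \ref{sec:minimax}. Section~\ref{sec:suff} gives a simple criterion for our key assumption, which is applied to examples in Section~\ref{sec:ex}.

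\paragraph{Notation}
For a positive definite matrix $\Gamma$, we write $|x|_\Gamma^2=x^\top\Gamma x$. For a path $\theta$, we set $\|\theta\|_\Gamma^2=\int|\theta_t|^2_\Gamma\,dt$, where the integral runs over the domain of $\theta$, and we omit $\Gamma$ if it is the identity. Fourier transforms are $\hat\theta(\omega)=\int e^{-i\omega t}\theta_t\,dt$. The letter $K$ denotes positive constants that do not depend on $\lambda$ and may change from line to line.

\section{Model}\label{sec:model}

\subsection{Unaffected Prices}

Fix $T>0$ and a probability space $(\Omega,\Fc,\PP)$ with the augmented filtration $(\Fc_t)$ of a multidimensional Brownian motion $W$. There is a safe asset with price one. The unaffected prices of $d$ risky assets follow
\[
dS_t=\mu^S_t\,dt+\sigma_t\,dW_t ,
\]
where $\Sigma=\sigma\sigma^\top$ is continuous and positive definite.

\subsection{Linear Price Impact}

For each $\lambda\in(0,1)$, price impact is described by a number $a=a_\lambda\ge0$ and a \emph{convex} function $G=G_\lambda:(0,\infty)\to[0,\infty)$ that vanishes at infinity. The impact is small in the sense that
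\begin{equation}\label{eq:small}
a+\int_0^1G(t)\,dt\le K\lambda .
\end{equation}
Absolutely continuous share holdings $\theta$, starting from a given position $\vartheta\in\R^d$, incur the cost
\begin{equation}\label{eq:cost}
C(\theta)=a\int_0^T|\dot\theta_t|^2_{\Lambda_t}\,dt+\int_0^T\!\!\int_0^TG(|t-s|)\,\dot\theta_s^\top\Lambda\dot\theta_t\,ds\,dt .
\end{equation}
The matrix $\Lambda$ is positive definite. If $G=0$, it may be any continuous adapted process. Otherwise it is constant. The choice $a=\lambda$, $G=0$ is the temporary impact of \cite{AC,MMS}. Exponential kernels correspond to \cite{OW}, and $G(t)=\lambda t^{-\beta}$ with $\beta\in(0,1)$ to \cite{BGPW}.

Let $\nu=G''$, so that $G(t)=\int(h-t)^+\nu(dh)$ and $\int(h^2\wedge h)\,\nu(dh)\le K\lambda$. Extend $\theta$ by $\vartheta$ before time $0$ and by $\theta_T$ after time $T$. Let $\nabla\theta_t$ be the pair formed by $\sqrt a\,\dot\theta_t$ and the function $h\mapsto\theta_t-\theta_{t-h}$, with
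\[
|\nabla\theta_t|_\Lambda^2=a|\dot\theta_t|^2_\Lambda+\int_0^\infty|\theta_t-\theta_{t-h}|_\Lambda^2\,\nu(dh).
\]
Fubini's theorem turns \eqref{eq:cost} into
\begin{equation}\label{eq:cost2}
C(\theta)=\|\nabla\theta\|_\Lambda^2=\int_\R|\nabla\theta_t|^2_{\Lambda_t}\,dt ,
\end{equation}
where coefficients are extended constantly outside $[0,T]$. For $a=0$, we use \eqref{eq:cost2} to define the cost of paths that are not absolutely continuous, such as block trades.\footnote{For exponential kernels, compare the continuous extension of the cost in \cite{AKU}.} For $a>0$, such paths have infinite cost.

\subsection{Preferences and Risk Tolerance}

The investor has initial wealth $x$, a random endowment $\Phi$ at time $T$, and a $C^2$ utility function $U$ with $U'>0$. We consider two types:
\begin{enumerate}[label=(\Roman*),nosep]
\item $U$ is defined on $\R$, and $1/K\le-U''/U'\le K$;
\item $U$ is defined on $(0,\infty)$ and equals $-\infty$ elsewhere, $1/K\le-zU''(z)/U'(z)\le K$, and $\Phi=0$.
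\end{enumerate}
The frictionless solution is taken as given, in the usual dual form (see \cite{Sch}). That is, there are a predictable strategy $\theta^0$ with wealth $X^0=x+\int\theta^0dS$, a measure $\Q\sim\PP$ and $y>0$ such that $S$ is a local $\Q$-martingale, $X^0$ is a $\Q$-martingale, and
\[
U'(\hat X)=y\,\frac{d\Q}{d\PP},\qquad \hat X:=X^0_T+\Phi,\qquad v^0:=\E_\PP[U(\hat X)]\in\R .
\]
\emph{From now on, expectations, moments and martingales refer to the marginal pricing measure $\Q$, unless $\PP$ is indicated.}

A predictable $\theta$ with square-integrable paths on $[0,T]$ is \emph{admissible} if $C(\theta)<\infty$ and $\int\theta\,dS$ is a supermartingale. The terminal position is free. We measure performance by the loss
\[
\ell(\theta)=\frac1y\Big(v^0-\E_\PP\Big[U\Big(x+\int_0^T\theta\,dS-C(\theta)+\Phi\Big)\Big]\Big),\qquad \ell^*=\inf_\theta\ell(\theta)=\frac{v^0-v^\lambda}{y}.
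\]

The next lemma, proved in Section~\ref{sec:rt}, replaces the derivatives of the frictionless value function. Set $B=1$ for type (I) and $B=X^0$ for type (II).

\begin{lemma}\label{lem:L}
There are a continuous process $L$ with $1/K\le LB\le K$, a predictable $\pi$ with square-integrable paths, and a continuous local martingale $O$ with $\langle O,S\rangle=0$, such that
\begin{equation}\label{eq:L}
\frac{dL_t}{L_t}=|\pi_t|^2_{\Sigma_t}\,dt-\pi_t^\top dS_t+dO_t,\qquad L_T=-\frac{U''(\hat X)}{U'(\hat X)} .
\end{equation}
\end{lemma}

We call $R=1/L$ the \emph{risk-tolerance process}, and define
\[
\Gamma_t=\frac{\Sigma_t}{2R_t}.
\]
The process $\pi$ describes how a marginal unit of wealth is invested. For exponential utility, we take $R$ constant and $\pi=0$. For constant relative risk aversion $\gamma$, we take $R=X^0/\gamma$ and $\pi=\theta^0/X^0$.\footnote{These objects go back to \cite{KS,KM}. The process $L$ is an opportunity process in the sense of \cite{CK}.}

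\section{Optimal Execution and Tracking with Constant Coefficients}\label{sec:const}

In this section, $\Gamma$ and $\Lambda$ are constant, and the impact need not be small. For paths on $\R$, consider the tracking cost
\[
J(\theta;\xi)=\|\theta-\xi\|^2_\Gamma+\|\nabla\theta\|_\Lambda^2 .
\]
For an investor with the local mean-variance objective $\int(\theta^\top\mu^S-|\theta|_\Gamma^2)\,dt-\|\nabla\theta\|_\Lambda^2$, this is exactly the shortfall relative to the frictionless optimum $\xi=(2\Gamma)^{-1}\mu^S$.

\subsection{The Execution Schedule}

By Plancherel's theorem, $\|\nabla\theta\|^2=\frac1{2\pi}\int c\,|\hat\theta|^2d\omega$, where
\begin{equation}\label{eq:c}
c(\omega)=a\omega^2+2\int_0^\infty(1-\cos\omega h)\,\nu(dh)\le K\lambda(1+\omega^2).
\end{equation}
Since $\nu\ge0$, this is the characteristic exponent of a symmetric L\'evy process $\Upsilon$, defined on an auxiliary space with expectation $\mathsf E$. Let $\tau_l$ be an independent exponential time with mean $l>0$, and let $\mu_l$ be the law of $\sup_{t\le\tau_l}\Upsilon_t$. The Wiener--Hopf factorization (\cite[Section 45]{Sato}, \cite[Chapter VI]{Ber}) states that, for $\operatorname{Re}s\ge0$,
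\begin{equation}\label{eq:WH}
\int e^{-su}\mu_l(du)=\exp\Big(-\int_0^\infty\frac{e^{-t/l}}{t}\,\mathsf E\big[1-e^{-s\Upsilon_t^+}\big]dt\Big)=\frac1{1+\phi_l(s)},
\end{equation}
where
\[
\phi_l(s)=\delta_ls+\int_0^\infty(1-e^{-su})\,\Pi_l(du)
\]
for some $\delta_l\ge0$ and a positive measure $\Pi_l$. The second equality in \eqref{eq:WH} says that the supremum is the last value of the killed ladder height subordinator.\footnote{If $\Upsilon$ is compound Poisson, the supremum is a geometric sum of ladder heights, which gives the same form.} Put $A_l(\omega)=1+\phi_l(i\omega)$. Then
\begin{equation}\label{eq:A}
|A_l|^2=1+lc,\qquad \operatorname{Re}A_l\ge1 .
\end{equation}
The first identity follows from \eqref{eq:WH}, the symmetry of $\Upsilon$ and Frullani's integral. The inequality is clear from the form of $\phi_l$.

Write $\Gamma^{-1}\Lambda=\sum_il_iP_i$, with eigenvalues $l_i>0$ and $\Gamma$-orthogonal projections $P_i$. Then $|z|_\Lambda^2=\sum_il_i|P_iz|^2_\Gamma$, so that $J$ splits into scalar problems. Define
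\[
\mu=\sum_iP_i\mu_{l_i},\qquad \sF\xi_t=\int\mu(du)\,\xi_{t-u},\qquad \sF^*\xi_t=\int\mu(du)\,\xi_{t+u}.
\]
By \eqref{eq:A}, $\sF$ maps $L^2(\R)$ bijectively onto $\{\theta\in L^2(\R):\|\nabla\theta\|<\infty\}$. We denote its inverse by $\sA$. On smooth scalar components,
\begin{equation}\label{eq:Aop}
\sA\theta_t=\theta_t+\delta_l\dot\theta_t+\int(\theta_t-\theta_{t-u})\,\Pi_l(du).
\end{equation}
Mollifying from the left shows that $\sA$ is causal and preserves adaptedness.

The strategy $\sF\xi$ executes each increment of $\xi$ along the schedule $u\mapsto\mu([0,u])$. The next result shows that this is the optimal schedule for an isolated order.

\begin{proposition}\label{prop:exec}
Let $\xi=z\one_{[0,\infty)}$ with $z\in\R^d$. Among all paths that vanish before time $0$, the cost $J(\cdot\,;\xi)$ is minimized by $\sF\xi$.
\end{proposition}

\begin{proof}
We may assume $d=\Gamma=z=1$ and $\Lambda=l$. Away from the origin, $\hat\xi=1/(i\omega)$. By \eqref{eq:A}, the cost of $\sF\xi$ is at most $\frac1\pi\int lc\,(1+lc)^{-1}\omega^{-2}d\omega<\infty$. Its first variation in a direction $\psi\in C_c^\infty(0,\infty)$ is
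\[
-\frac1\pi\int\frac{A_l-1}{i\omega}\,\hat\psi\,d\omega .
\]
Up to a constant, this is $\sA-1$ applied to the primitive of $\psi$ and evaluated at time $0$. It vanishes by \eqref{eq:Aop}. Such directions are dense among all perturbations of finite cost (shift to the right, mollify and truncate), and $J$ is convex.
\end{proof}

For temporary impact, $\mu_l$ is exponential with mean $\sqrt{la}$, and $\theta=\sF\xi$ solves \eqref{eq:mms}.

\subsection{The Factor Two}

\begin{theorem}[Constant Coefficients]\label{thm:const}
Let $\xi\in L^2(\R)$ and $I(\xi)=\inf_\theta J(\theta;\xi)$. For every $\theta\in L^2(\R)$ with $\|\nabla\theta\|<\infty$,
\begin{equation}\label{eq:id}
J(\theta;\xi)=I(\xi)+\|\sA\theta-\sF^*\xi\|^2_\Gamma .
\end{equation}
Moreover,
\begin{equation}\label{eq:key}
\|\sF^*\xi-\xi\|_\Gamma^2\le I(\xi),
\end{equation}
with equality if $G=0$. Consequently,
\[
J(\sF\xi;\xi)\le2\inf_\theta J(\theta;\xi).
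\]
If $c$ is unbounded, the constant $2$ in this inequality cannot be lowered.
\end{theorem}

\begin{proof}
Again let $d=\Gamma=1$, $\Lambda=l$, and write $A=A_l$. By \eqref{eq:A},
\[
|\hat\theta-\hat\xi|^2+lc\,|\hat\theta|^2=\big(1-|A|^{-2}\big)|\hat\xi|^2+\big|A\hat\theta-\hat\xi/\bar A\big|^2 .
\]
Integration gives \eqref{eq:id}, with $I(\xi)=\frac1{2\pi}\int(1-|A|^{-2})|\hat\xi|^2d\omega$. Next,
\[
\big(1-|A|^{-2}\big)-\big|1-1/\bar A\big|^2=\frac{2(\operatorname{Re}A-1)}{|A|^2}\ge0 .
\]
This proves \eqref{eq:key}. If $G=0$, then $A=1+i\omega\sqrt{la}$ and equality holds. Finally, if $\hat\xi$ concentrates near $\pm\omega$, then $J(\sF\xi;\xi)/I(\xi)$ approaches
\begin{equation}\label{eq:ratio}
1+\frac{|A(\omega)-1|^2}{|A(\omega)|^2-1},
\end{equation}
which tends to $2$ as $c(\omega)\to\infty$.
\end{proof}

\begin{remark}
Convexity cannot be replaced by positive definiteness. Take $a=0$, $\Gamma=\Lambda=1$ and $G(t)=e^{-t^2}$, so that the cost has the symbol $c(\omega)=\sqrt\pi\,\omega^2e^{-\omega^2/4}$. Write $\log(1+c)=\hat k$ for an even Schwartz function $k$, and set $A(\omega)=\exp\int_0^\infty k(t)e^{-i\omega t}dt$. Then $|A|^2=1+c$, $A(0)=1$, and both $A$ and $1/A$ are causal. Hence \eqref{eq:id}, \eqref{eq:ratio} and the first-order condition in Proposition~\ref{prop:exec} remain valid. But $|A(\omega)-1|\sim k(0)/|\omega|$ at infinity, with $k(0)>0$. Therefore \eqref{eq:ratio} is unbounded.
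\end{remark}

\section{Main Results}\label{sec:main}

We return to the model of Section~\ref{sec:model}. To separate the dynamic problem from effects at the horizon, we freeze the target a short time $b=b_\lambda\in(0,T/2)$ before $T$:
\[
\xi_t=\vartheta\quad\text{for }t<0,\qquad \xi_t=\theta^0_{t\wedge(T-b)}\quad\text{for }t\ge0 .
\]
Let $\varpi$ be the law of $\Upsilon_{\tau_1}$, which has Fourier transform $1/(1+c)$. The \emph{activity} of the target is the random variable
\begin{equation}\label{eq:m}
m=m(\xi):=\frac12\int\|\xi_{\cdot+h}-\xi\|^2\,\varpi(dh)=\frac1{2\pi}\int\frac{c}{1+c}\,|\hat\xi|^2d\omega=\min_\theta\big(\|\theta-\xi\|^2+\|\nabla\theta\|^2\big).
\end{equation}
The minimum is over all paths, and the equalities follow from Plancherel's theorem. The activity near the horizon is measured by
\[
\hf=\int_0^T\frac{b^2}{b^2+(T-t)^2}\,|\theta^0_t-\theta^0_{T-b}|^2\,dt .
\]
The loss will turn out to be of the order $\rho=\rho_\lambda:=\E[m]$.

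\begin{assumptionA}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item (Moments) $\sup_{t\le T}\big(|\theta^0_t|+|\Sigma_t|+|\Sigma_t^{-1}|+|\Lambda_t|+|\Lambda_t^{-1}|\big)$ has moments of all orders.
\item (Activity) As $\lambda\to0$, we have $b\to0$, $\sqrt\lambda/b\to0$, $\rho\to0$ and, for some $p>1$,
\[
\lambda=o(\rho),\qquad \E[m^p]^{1/p}=O(\rho),\qquad \E[\hf^p]^{1/p}=o(\rho).
\]
\item (Tails) One of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item $U$ is of type (I), and the supremum in (A1) is bounded.
\item $U$ is of type (II), $G=0$, $S\ge0$ and $\vartheta=\theta^0_0$. For some $\alpha\in(0,1)$, the $\alpha$-H\"older norm of $\theta^0$ has moments of all orders and $b=O(\lambda^\alpha)$. The $d$ share holdings $\theta^{0,i}$ and the cash holding $X^0-(\theta^0)^\top S$ are positive, and the reciprocals of their minima over $[0,T]$ have moments of all orders.
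\end{enumerate}
\end{enumerate}
\end{assumptionA}

None of these conditions involves the solution of the frictional problem. In (A2), the first relation excludes targets that are smooth enough to be followed at cost $O(\lambda)$. The second excludes concentration on rare events, and the third concentration at $T$. Section~\ref{sec:suff} gives a simple criterion.

The execution schedule has to be updated as the coefficients move. Choose integers $n=n_\lambda\to\infty$ with $n^4\lambda=o(\rho)$. Let $\chi:\R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. For $j=0,\dots,n$, set
\[
\chi_j(t)=\chi(nt/T-j),\qquad s_j=(j-1)^+T/n,\qquad(\Gamma_j,\Lambda_j)=(\Gamma_{s_j},\Lambda_{s_j}).
\]
Then $\sum_j\chi_j^2=1$ on $[0,T]$. We write $\mu_j,\sF_j,\sA_j,I_j$ for the objects of Section~\ref{sec:const} with coefficients $(\Gamma_j,\Lambda_j)$. The move of the target during the execution of an order, and its forecast, are
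\[
\Delta^j_t=\int\mu_j(du)\,(\xi_{t+u}-\xi_t),\qquad f^j_t=\E[\Delta^j_t\,|\,\Fc_t]\,\one_{\{t\ge s_j\}} .
\]
Both vanish for $t\ge T-b$. The three quantities in \eqref{eq:three} are
\[
\Hc=\E\sum_jI_j\big(\chi_j(\xi-\vartheta)\big),\qquad
\Uc=\E\sum_j\|\chi_j(\Delta^j-f^j)\|^2_{\Gamma_j},\qquad
\Pc=\E\sum_j\|\chi_jf^j\|^2_{\Gamma_j}.
\]

Finally, let $\kappa_t=1\wedge((T-t)^+/b)$. For a path $\theta$, and for a path $w$ on $[0,T]$ extended by zero, put
\[
\theta^\kappa=\kappa\theta+(1-\kappa)\xi_T,\qquad \sS w_t=\frac{\kappa_t}b\int_{t-b}^tw_s\,ds .
\]

\begin{definition}\label{def:pol}
The \emph{myopic policy} $\theta^{\my}$ and the \emph{forward-looking policy} $\theta^{\fw}$ start from
\begin{equation}\label{eq:pol}
\tilde\theta^{\my}=\sum_j\chi_j^2\,\sF_j\xi,\qquad \tilde\theta^{\fw}=\sum_j\chi_j^2\,\sF_j(\xi+f^j)\qquad\text{on }[0,T].
\end{equation}
In either case, let $\bar\theta=\tilde\theta^\kappa$, let $N$ solve $dN=(\bar\theta-\theta^0+\pi N)^\top dS$ with $N_0=0$, and set
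\[
\theta=\bar\theta+\sS\big(\pi N\one_{\{|\pi N|\le\rho^{1/4}\}}\big).
\]
In case (A3b), trading stops for good when one of the $d+1$ holdings falls to half of its frictionless counterpart.
\end{definition}

The essential part is \eqref{eq:pol}. For constant coefficients, $\tilde\theta^{\my}$ is simply $\sF\xi$. The cutoff $\kappa$ brings trading to rest at $T$. The process $N$ is the linearized difference between actual and frictionless wealth, and the term containing it adapts the position to the actual wealth. It vanishes for exponential utility. Apart from the tuning constants, $\theta^{\my}$ uses only present and past values of $\theta^0$, $R$, $\pi$, $S$, $\Sigma$ and $\Lambda$.

\begin{theorem}[Cost of Myopia]\label{thm:main}
Suppose Assumption~A holds. Then both policies are admissible and $\rho/K\le\ell^*\le K\rho$ for small $\lambda$. As $\lambda\to0$,
\begin{align}
\ell^*=\ell(\theta^{\fw})+o(\rho)&=\Hc+\Uc+o(\rho),\label{eq:r1}\\
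\ell(\theta^{\my})&=\Hc+\Uc+\Pc+o(\rho),\label{eq:r2}\\
\Uc+\Pc&\le\Hc+o(\rho),\label{eq:r3}
\end{align}
with equality in \eqref{eq:r3} if $G=0$. In particular,
\[
\limsup_{\lambda\to0}\frac{\ell(\theta^{\my})}{\ell^*}\le2,
\]
and this ratio tends to one if and only if $\Pc=o(\rho)$.
\end{theorem}

Could a cleverer rule do better without forecasts? Consider the markets
\begin{equation}\label{eq:test}
U(z)=-e^{-2z},\quad dS_t=2\mathsf x_t\,dt+dW_t,\quad a=\lambda,\quad \Lambda=1,\quad G=\Phi=\vartheta=0,
\end{equation}
indexed by deterministic continuous functions $\mathsf x$ with $\mathsf x_0=0$. Here $\theta^0=\mathsf x$, $\Gamma=1$ and $\pi=0$. A \emph{rule without forecasts} is a family, indexed by $\lambda$, of measurable nonanticipative maps from paths of $(\theta^0,S)$ to position paths of finite cost. The myopic policy, with fixed tuning constants, is an example. We set $\ell=\infty$ where a rule is not admissible.

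\begin{theorem}[Minimax Optimality]\label{thm:minimax}
For every rule $\theta$ without forecasts, there is a market \eqref{eq:test} that satisfies Assumption~A with $b=\lambda^{1/3}$ and in which
\[
\limsup_{\lambda\to0}\frac{\ell(\theta)}{\ell^*}\ge2 .
\]
\end{theorem}

\section{Interpretation}\label{sec:interp}

\subsection{Connections to Portfolio Choice with Small Frictions}

For It\^o targets and temporary impact, Theorem~\ref{thm:main} returns the welfare formula of \cite{MMS}, see Corollary~\ref{cor:ito}. Half of that loss is the hindsight cost $\Hc$, and half is due to surprise. For less regular targets the formula of \cite{MMS} can be infinite, but the separation of portfolio choice from execution survives up to the factor two.

Our setting does not contain that of \cite{MMS}. We do not let the impact depend on wealth, and (A3a) excludes lognormal prices for utilities on the real line. We also make no claim about digital options, whose hedges violate Assumption~A, or about cross-impact with different decay kernels for different assets.

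The link between small-cost utility maximization and quadratic tracking is developed formally in \cite{KM,CRT}. Here it is a tool. Our treatment of it borrows the idea of bounded dual perturbations from Kramkov and S\^irbu \cite{KS}.

\subsection{Connections to Optimal Tracking and Execution}

For quadratic objectives, trading towards a forecast is optimal by \cite{GP,BSV,BV}, and $\theta^{\fw}$ is the counterpart of these strategies. General kernels with known signal dynamics are treated in \cite{AN}, and with frequency-domain methods in \cite{Sme}. The special role of convex kernels for single orders was discovered in \cite{ASS,GSS}, where convexity makes optimal schedules monotone.

The closest work on irregular targets is that of Nutz and Vo\ss{} \cite{NV}. For temporary impact and constant coefficients, they bound the tracking cost above and below in terms of a translation modulus, using the myopic rule for the upper bound. They obtain the order $\lambda^H$ for fractional Brownian motion. For temporary impact, \eqref{eq:m} is essentially their modulus. For further results on tracking fractional processes, see \cite{Aut} and the references given there. Our contribution is the sharp comparison between myopic and optimal trading, for all convex kernels and at the level of expected utility.

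\subsection{Connections to Online Algorithms}

In the language of computer science, Theorem~\ref{thm:const} says that optimal execution is $2$-competitive. Competitive ratios have been studied in discrete time for proportional movement costs \cite{Ban}, quadratic ones \cite{GLSW}, and linear-quadratic systems with finitely many states \cite{GH}. In our problem the cost can have infinite memory, and a single constant serves all convex kernels. The proof of Theorem~\ref{thm:minimax} uses a standard device from this literature, namely to randomize the input.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We work along an arbitrary sequence $\lambda\to0$ and suppress it from the notation. We write $\Xi\ge1$ for random variables that may change from line to line and are bounded in every $L^q$, uniformly in $\lambda$. By Assumption~A and Lemma~\ref{lem:L}, the processes $B^{\pm1}$, $L^{\pm1}$, $\Gamma^{\pm1}$ and $\Lambda^{\pm1}$ are bounded by $\Xi$.

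We write $Y=O_\Q(\rho)$ if $Y/\rho$ is bounded in probability, and $Y=o_\Q(\rho)$ if it tends to zero in probability. We write $Y=O_*(\rho)$ if $Y/\rho$ is bounded in $L^p$ for some $p>1$. This last class is stable under multiplication by $\Xi$. If $Y$ is both $O_*(\rho)$ and $o_\Q(\rho)$, then $\E|Y|=o(\rho)$.

After some preparations, we solve the tracking problem in Section~\ref{sec:track}. Sections~\ref{sec:low} and \ref{sec:up} then compare it with the utility loss.

\subsection{The Risk-Tolerance Process}\label{sec:rt}

\begin{proof}[Proof of Lemma \ref{lem:L}]
Let $\tilde\Q$ have the density $B_T/B_0$ with respect to $\Q$. Let $W^\Q$ and $\tilde W$ be the Brownian motions given by Girsanov's theorem. Then $dB/B=s^\top dW^\Q$ and $d\tilde W=dW^\Q-s\,dt$, where $s=0$ or $s=\sigma^\top\theta^0/X^0$. Let $\mathsf P=\sigma^\top\Sigma^{-1}\sigma$.

In a continuous filtration, a backward SDE with bounded terminal value has a bounded solution if its driver is continuous in $z$ and bounded by a multiple of $|z|^2$ \cite{Kob,Mor}. As $\tilde W$ has the representation property, there is thus a bounded $u$ with
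\[
du=\tfrac12\big(|\mathsf Pz|^2-|z-\mathsf Pz|^2\big)dt+z^\top d\tilde W,\qquad u_T=\log\big(-B_TU''(\hat X)/U'(\hat X)\big).
\]
Put $L=e^u/B$. Since $\mathsf Ps=s$, It\^o's formula gives $dL/L=|\mathsf P(z-s)|^2dt+(z-s)^\top dW^\Q$. This is \eqref{eq:L} with $\pi=\Sigma^{-1}\sigma(s-z)$.
\end{proof}

\begin{lemma}\label{lem:N}
Let $dN=(\psi+\pi N)^\top dS$ on $[0,T]$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\frac12LN^2-\int_0^\cdot|\psi|^2_\Gamma\,dt$ is a local martingale.
\item If $N_0=0$ and $\|\psi\|^2=O_*(\rho)$, then $\sup N^2+\|\pi N\|^2=O_*(\rho)$ and $\frac12\E[L_TN_T^2]=\E\|\psi\|_\Gamma^2$.
\item If $N_0=1$ and $\psi=0$, then $V:=LN$ is a positive local martingale with $\langle V,S\rangle=0$. Moreover, $RV^2$ is a martingale and $\E[R_T\sup V^2]<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) and $dV=V\,dO$ follow from \eqref{eq:L} and It\^o's formula. Let $\tilde N=N/B$ and $\mathcal Q_t=\int_0^tL|\psi|_\Sigma^2/B\,ds$. Then $\tilde N$ and $(LB)\tilde N^2-\mathcal Q$ are local $\tilde\Q$-martingales. Since $LB$ is bounded above and below, localization and Doob's inequality give, for every stopping time $\tau$,
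\begin{equation}\label{eq:doob}
\tilde\E\Big[\sup_{t\ge\tau}\tilde N_t^2\,\Big|\,\Fc_\tau\Big]\le K\big(\tilde N_\tau^2+\tilde\E[\mathcal Q_T\,|\,\Fc_\tau]\big).
\end{equation}
With $\tau=0$, this proves (iii), because $V=(LB)\tilde N$ and $RV^2=B\,(LB)\tilde N^2$.

For (ii), we use Gehring's self-improvement argument. Let $\bar N=\sup|\tilde N|$, and let $\tau$ be the time at which $|\tilde N|$ reaches $z$. Then \eqref{eq:doob} yields
\[
\tilde\E[\bar N^2;\bar N\ge z]\le Kz^2\,\tilde\Q[\bar N\ge z]+K\,\tilde\E[\mathcal Q_T;\bar N\ge z].
\]
Integrate against $rz^{r-1}dz$ over $(0,k)$. If $Kr\le1$, the first term on the right can be absorbed, and
\[
\tilde\E[(\bar N\wedge k)^{2+r}]\le2K\,\tilde\E[\mathcal Q_T(\bar N\wedge k)^r].
\]
H\"older's inequality and $k\to\infty$ bound $\bar N^2$ by $2K\mathcal Q_T$ in $L^{1+r/2}(\tilde\Q)$. As $B^{\pm1}\le\Xi$, taking $r$ small gives $\sup N^2=O_*(\rho)$. The Burkholder--Davis--Gundy inequality then gives $\langle N\rangle_T=O_*(\rho)$, and so $\|\pi N\|^2=O_*(\rho)$. Finally, the local martingale in (i) has an integrable supremum and is therefore a martingale.
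\end{proof}

\subsection{Remainder Estimates}\label{sec:rem}

In this subsection and the next, we subtract $\vartheta$ from all positions. Strategies and $\xi$ then vanish before time $0$. In case (A3a), all variables $\Xi$ in these two subsections can be taken to be constant. For a path $\theta$, set $[\theta]^2=\sup_s\int_s^{s+1}|\theta_t|^2dt$.

\begin{lemma}\label{lem:comm}
Let $\varphi:\R\to[0,1]$ be smooth and supported in $[-T,2T]$, with $|\dot\varphi|\le Kn$. Then each of
\[
\|\nabla(\varphi\theta)-\varphi\nabla\theta\|,\qquad\|\sF_j^*(\varphi\theta)-\varphi\sF_j^*\theta\|,\qquad\|\sA_j(\varphi\sF_j\theta)-\varphi\theta\|
\]
is at most $\Xi n\sqrt\lambda\,[\theta]$, uniformly in $j$ and $\theta$. In the last term, $\theta$ is assumed to vanish before time $0$.
\end{lemma}

\begin{proof}
The function $\varphi-\varphi_{\cdot-h}$ is supported on two intervals of length $3T$. Hence, for all $h\in\R$,
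\begin{equation}\label{eq:shift}
\|(\varphi-\varphi_{\cdot-h})\,\theta_{\cdot-h}\|\le Kn(|h|\wedge1)[\theta].
\end{equation}
The first difference has the components $\sqrt a\,\dot\varphi\theta$ and $(\varphi-\varphi_{\cdot-h})\theta_{\cdot-h}$. So the first bound follows from \eqref{eq:small}.

By \eqref{eq:c} and \eqref{eq:A}, $|\phi_l(i\omega)|^2\le lc(\omega)\le Kl\lambda(1+\omega^2)$. The function $\phi_l(s)/(1+s)$ is bounded and holomorphic on the right half-plane, and continuous up to the boundary. The maximum principle gives $\phi_l(1)\le K\sqrt{l\lambda}$. As $u\wedge1\le2(1-e^{-u})$, it follows that
\begin{equation}\label{eq:mom}
\delta_l+\int(u\wedge1)\,\Pi_l(du)+\int(u\wedge1)\,\mu_l(du)\le K\sqrt{l\lambda}.
\end{equation}
Now work in a scalar component. The second difference is $\int(\varphi_{\cdot+u}-\varphi)\theta_{\cdot+u}\,\mu_l(du)$. For the third, causality allows us to set $\theta=0$ after time $2T$. With $\psi=\sF\theta$, formula \eqref{eq:Aop} and mollification show that the difference equals
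\[
\delta_l\dot\varphi\psi+\int(\varphi-\varphi_{\cdot-u})\psi_{\cdot-u}\,\Pi_l(du).
\]
Since $[\psi]\le[\theta]$, both bounds follow from \eqref{eq:shift} and \eqref{eq:mom}.
\end{proof}

Let $J_j(\theta)$ denote $J(\theta;\chi_j\xi)$ with the coefficients $(\Gamma_j,\Lambda_j)$. With the true coefficients, set
\[
J_T(\theta)=\int_0^T\big(|\theta_t-\xi_t|^2_{\Gamma_t}+|\nabla\theta_t|^2_{\Lambda_t}\big)dt,
\]
and let $J_\infty(\theta)$ be the same integral over $\R$. The first two estimates below are a form of the IMS localization formula from spectral theory.

\begin{lemma}\label{lem:loc}
There are $0\le e\le\Xi$ with $e\to0$ in probability such that, for all paths $\theta$ and $\theta^j$,
\begin{align}
\Big(\sum_jJ_j(\chi_j\theta)\Big)^{1/2}&\le(1+e)J_\infty(\theta)^{1/2}+\Xi n^2\sqrt\lambda\,[\theta],\label{eq:L1}\\
J_T\Big(\sum_j\chi_j^2\theta^j\Big)^{1/2}&\le(1+e)\Big(\sum_jJ_j(\chi_j\theta^j)\Big)^{1/2}+\Xi n^2\sqrt\lambda\,\max_j[\theta^j].\label{eq:L2}
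\end{align}
If $\theta$ vanishes before time $0$, then
\begin{equation}\label{eq:L3}
J_\infty(\theta^\kappa)^{1/2}\le(1+e)J_T(\theta)^{1/2}+\Xi\big(\sqrt\hf+\sqrt\lambda\big).
\end{equation}
\end{lemma}

\begin{proof}
By uniform continuity, the norms defined by $(\Gamma_t,\Lambda_t)$ and by $(\Gamma_j,\Lambda_j)$ differ on the support of $\chi_j$ by a factor of at most $1+e$. For \eqref{eq:L1}, replace $\nabla(\chi_j\theta)$ by $\chi_j\nabla\theta$ with Lemma~\ref{lem:comm}, and use $\sum_j\chi_j^2\le1$.

For \eqref{eq:L2}, let $\theta=\sum_j\chi_j^2\theta^j$. On $[0,T]$, we have $\theta-\xi=\sum_j\chi_j(\chi_j\theta^j-\chi_j\xi)$. By Lemma~\ref{lem:comm}, $\nabla\theta=\sum_j\chi_j\nabla(\chi_j\theta^j)$ up to the stated error. Now apply the Cauchy--Schwarz inequality at each time.

For \eqref{eq:L3}, note that $\theta^\kappa-\xi=\kappa(\theta-\xi)$ and
\[
\|\nabla\theta^\kappa-\kappa\nabla\theta\|^2=\int_{-\infty}^Tq(s)\,|\theta_s-\xi_T|^2ds,\qquad q(s)=a\dot\kappa_s^2+\int(\kappa_{s+h}-\kappa_s)^2\,\nu(dh).
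\]
We have $|\kappa_{s+h}-\kappa_s|\le1\wedge\big(h/(b\vee(T-s))\big)$. Therefore $q(s)\le K\lambda/(b^2+(T-s)^2)$ on $[0,T]$. Moreover, $\int_{-\infty}^0q\,ds\le G(T/2)\le K\lambda$. The integral is thus at most $\Xi\lambda b^{-2}(J_T(\theta)+\hf)+\Xi\lambda$. Since $\lambda b^{-2}\to0$, the claim follows after enlarging $e$.
\end{proof}

The next lemma shows that adapting the position to wealth costs nothing at the leading order. First observe that \eqref{eq:c} gives
\begin{equation}\label{eq:S}
\|\sS w\|\le\|w\|,\qquad\|\nabla\sS w\|\le K\frac{\sqrt\lambda}b\|w\| .
\end{equation}

\begin{lemma}\label{lem:slow}
Let $M=M^\lambda$ be continuous local martingales with $M_0=0$ and $\sup M^2=O_\Q(\rho)$. Then $w=\pi M$ satisfies
\[
\|\sS w-w\|^2+\|\nabla\sS w\|^2+\|w\one_{\{|w|>\rho^{1/4}\}}\|^2=o_\Q(\rho).
\]
\end{lemma}

\begin{proof}
By stopping, we may assume $|M|\le k\sqrt\rho$. Then $|w|\le k\sqrt\rho\,|\pi|$, and $\pi$ does not depend on $\lambda$. Together with \eqref{eq:S}, this settles the last two terms and shows $\|(1-\kappa)w\|^2=o_\Q(\rho)$. For $h\le b$ and $i>0$, we have on $[0,T]$
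\[
\|w_{\cdot-h}-w\|\le k\sqrt\rho\,\|\pi_{\cdot-h}-\pi\|+2k\sqrt\rho\,\|\pi\one_{\{|\pi|>i\}}\|+i\,\|M_{\cdot-h}-M\|,
\]
and $\E\|M_{\cdot-h}-M\|^2\le hk^2\rho$. Average over $h\in[0,b]$, let $\lambda\to0$, and then let $i\to\infty$.
\end{proof}

\subsection{The Tracking Problem}\label{sec:track}

For a family of paths $g=(g^j)$, write $\tn g^2=\sum_j\|g^j\|^2_{\Gamma_j}$, with inner product $\langle\!\langle\cdot,\cdot\rangle\!\rangle$. Set
\[
\Ic=\sum_jI_j(\chi_j\xi),\qquad\Delta=(\chi_j\Delta^j)_j,\qquad f=(\chi_jf^j)_j .
\]
Call $g$ \emph{adapted} if each $g^j$ is adapted and vanishes before $s_j$. By the definition of $f$,
\begin{equation}\label{eq:orth}
\E\langle\!\langle g,\Delta-f\rangle\!\rangle=0\quad\text{for adapted $g$ with }\E\tn g^2<\infty .
\end{equation}
In particular, $\E\tn\Delta^2=\Uc+\Pc$. Theorem~\ref{thm:const} gives
\begin{equation}\label{eq:sum}
\sum_jJ_j(\chi_j\theta^j)=\Ic+\tn{g-\Delta'}^2,\qquad g^j=\sA_j(\chi_j\theta^j)-\chi_j\xi,
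\end{equation}
where $\Delta'=(\sF_j^*(\chi_j\xi)-\chi_j\xi)_j$. By \eqref{eq:key} and Lemma~\ref{lem:comm},
\begin{equation}\label{eq:Dp}
\tn{\Delta'}^2\le\Ic,\qquad\tn{\Delta'-\Delta}\le\Xi n^2\sqrt\lambda,
\end{equation}
with equality in the first relation if $G=0$.

\begin{lemma}\label{lem:ui}
We have $\Ic+\tn\Delta^2+\tn f^2=O_*(\rho)$. Moreover, \eqref{eq:r3} holds, with equality if $G=0$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:L1} to the minimizer in \eqref{eq:m} gives
\begin{equation}\label{eq:Im}
\Ic\le\Xi(m+n^4\lambda).
\end{equation}
With \eqref{eq:Dp}, this proves the claims about $\Ic$ and $\Delta$, and also \eqref{eq:r3}. For $f$, use Jensen's inequality and the following estimate \cite[Chapter VI]{DM}: for $u\ge0$, the $L^p$-norm of $\int\E[u_t|\Fc_t]\,dt$ is at most $p$ times that of $\int u_t\,dt$.
\end{proof}

The lower bound is needed in a truncated form, because we have no control over the tails of a general strategy.

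\begin{proposition}\label{prop:tracklow}
Let $\theta=\theta^\lambda$ be predictable, with $\theta=0$ before time $0$ and $J_T(\theta)<\infty$. Then
\[
\limsup\frac{\Hc+\Uc}\rho\le c_0:=\sup_k\,\limsup\frac{\E[J_T(\theta)\wedge k\rho]}{\rho}.
\]
\end{proposition}

\begin{proof}
Assume $c_0<\infty$. Then $J_T(\theta)=O_\Q(\rho)$, and $[\theta^\kappa]$ is bounded in probability. Apply \eqref{eq:L3}, \eqref{eq:L1}, \eqref{eq:sum} and \eqref{eq:Dp} with $\theta^j=\theta^\kappa$. Since $\sA_j$ is causal, we obtain an adapted $g$ with
\[
Y:=\Ic+\tn{g-\Delta}^2\le J_T(\theta)+o_\Q(\rho).
\]
Hence $\limsup\E[Y\wedge k\rho]/\rho\le c_0$ for every $k$.

Let $g_k$ be $g$ set to zero from the time at which its accumulated squared norm reaches $k\rho$. Let $\Omega_k=\{\tn g^2<k\rho\}$. We have $\tn{g_k}^2\le2(Y\wedge k\rho)+2\tn\Delta^2$. So, for small $\lambda$ and with $K$ independent of $k$,
\[
\E\tn{g_k-f}^2\le K\rho,\qquad\Q[\Omega_k^c]\le K/k .
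\]
For fixed $k$, $Y\one_{\Omega_k}=O_*(\rho)$, and therefore $\limsup\E[Y\one_{\Omega_k}]/\rho\le c_0$.

Put $Y^0=\Ic+\tn{f-\Delta}^2$, so that $\E Y^0=\Hc+\Uc$. On $\Omega_k$, we have $Y\ge Y^0+2\langle\!\langle g_k-f,f-\Delta\rangle\!\rangle$. By \eqref{eq:orth} and the Cauchy--Schwarz inequality,
\[
\E[Y\one_{\Omega_k}]\ge\E Y^0-\E[Y^0\one_{\Omega_k^c}]-K\sqrt\rho\;\E[Y^0\one_{\Omega_k^c}]^{1/2}.
\]
As $Y^0=O_*(\rho)$, dividing by $\rho$ and letting first $\lambda\to0$ and then $k\to\infty$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:trackup}
For both policies, $J_\infty(\bar\theta)=O_*(\rho)$. Moreover,
\[
\E J_\infty(\bar\theta^{\fw})\le\Hc+\Uc+o(\rho),\qquad\E J_\infty(\bar\theta^{\my})=\Hc+\Uc+\Pc+o(\rho).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: upper bounds.} Take $\theta^j=\sF_j\xi$ and $g=0$, or $\theta^j=\sF_j(\xi+f^j)$ and $g=f$. By Doob's inequality, $\sup_{j,t}|f_t^j|\le\Xi$. By Lemma~\ref{lem:comm}, the family $(\sA_j(\chi_j\theta^j)-\chi_j\xi)_j$ is within $\Xi n^2\sqrt\lambda$ of $g$. Hence \eqref{eq:L3}, \eqref{eq:L2}, \eqref{eq:sum} and \eqref{eq:Dp} give
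\begin{equation}\label{eq:up}
J_\infty(\bar\theta)^{1/2}\le(1+e)^2\big(\Ic+\tn{g-\Delta}^2\big)^{1/2}+\Xi\big(n^2\sqrt\lambda+\sqrt\hf\big).
\end{equation}
With Lemma~\ref{lem:ui}, this proves $J_\infty(\bar\theta)=O_*(\rho)$ and both upper bounds.

\emph{Step 2: neighboring schedules are close.} Differentiating \eqref{eq:WH} gives
\[
l\,\partial_l\log A_l(\omega)=\mathsf E\big[1-e^{-i\omega\Upsilon^+_{\tau_l}}\big].
\]
By Jensen's inequality and symmetry, the squared modulus of the right side is at most $lc/(1+lc)$. Thus $|\partial_l(1/A_l)|\le\Xi\sqrt c/(1+c)$ for $l$ in the range of the relevant eigenvalues. For diagonalizable matrices $Z=\sum_il_iP_i$ and $Z'=\sum_rl_r'P_r'$ and a scalar function $\varphi$,
\[
\varphi(Z)-\varphi(Z')=\sum_{l_i\ne l_r'}\frac{\varphi(l_i)-\varphi(l'_r)}{l_i-l_r'}\,P_i(Z-Z')P_r' .
\]
Apply this to $Z_j=\Gamma_j^{-1}\Lambda_j$ and $\varphi(l)=1/A_l(\omega)$. The symbol of $\sA_j$ is bounded by $\Xi\sqrt{1+c}$. In view of \eqref{eq:m}, we obtain for $\psi\in L^2(\R)$
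\begin{equation}\label{eq:neigh}
\|\sA_j\sF_k\psi-\psi\|^2\le\Xi\,|Z_j-Z_k|^2\,m(\psi)\le\Xi\|\psi\|^2 .
\end{equation}

\emph{Step 3: lower bound for the myopic policy.} By \eqref{eq:L1}, \eqref{eq:sum} and \eqref{eq:Dp},
\[
J_\infty(\bar\theta^{\my})\ge\Ic+\tn{g-\Delta}^2-o_\Q(\rho),\qquad g^j=\sA_j(\chi_j\bar\theta^{\my})-\chi_j\xi .
\]
Since $\Delta$ vanishes after $T-b$, it suffices to show $\tn{g\one_{[0,T-b]}}^2=o_\Q(\rho)$.

Let $\xi^{jk}=\chi_j\chi_k^2\xi$. By Lemma~\ref{lem:comm}, $\chi_j\chi_k^2\sF_k\xi=\sF_k(\xi^{jk}+r^{jk})$ with $\|r^{jk}\|\le\Xi n\sqrt\lambda$. By causality,
\[
g^j=\sum_{|k-j|\le1}\big((\sA_j\sF_k-1)\xi^{jk}+\sA_j\sF_kr^{jk}\big)\quad\text{on }[0,T-b].
\]
As in \eqref{eq:Im}, $\sum_{j,k}m(\xi^{jk})\le\Xi(m+n^4\lambda)$. Moreover, $\max_{|k-j|\le1}|Z_j-Z_k|\to0$ by continuity. Now \eqref{eq:neigh} gives the claim, and Lemma~\ref{lem:ui} allows us to take expectations.
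\end{proof}

\subsection{Lower Bound for the Utility Loss}\label{sec:low}

Define the random convex function
\[
\Psi(z)=z-\frac{U(\hat X+z)-U(\hat X)}{U'(\hat X)}\ge0 .
\]
It satisfies $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=L_T$. For admissible $\theta$, let $M=\int(\theta-\theta^0)\,dS$ and $D=M_T-C(\theta)$. A change of measure gives
\begin{equation}\label{eq:loss}
\ell(\theta)=\E[\Psi(D)]+\E[C(\theta)]+\E[-M_T].
\end{equation}
All three terms are nonnegative, because $M$ is a supermartingale.

\begin{proposition}\label{prop:utillow}
Let $\theta=\theta^\lambda$ be admissible with $\ell(\theta)=O(\rho)$. Then, for every $k$,
\[
\E\big[J_T(\theta-\sS(\pi M))\wedge k\rho\big]\le\ell(\theta)+o(\rho).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Fenchel's inequality.} The conjugate $\Psi^*$ is $C^2$ on $(-\infty,1)$, and vanishes at zero together with its derivative. Its second derivative at $\zeta$ is $(1-\zeta)^{-1}$ times the risk tolerance $-U'/U''$ at the point where $U'$ equals $(1-\zeta)U'(\hat X)$. For both types of utility, this is at most $KR_T$ if $|\zeta|\le1/2$, and it tends to $R_T$ as $\zeta\to0$. By dominated convergence,
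\begin{equation}\label{eq:fen}
\E[\Psi(D)]\ge\E[\zeta D]-\tfrac12\E[R_T\zeta^2]-o(\rho)
\end{equation}
for all random variables $\zeta$ that are bounded by a fixed multiple of $\sqrt\rho$. The choice $\zeta=\sqrt\rho\operatorname{sgn}D$ gives $\E|D|=O(\sqrt\rho)$, and so $\E|M_T|=O(\sqrt\rho)$. The maximal inequality for supermartingales then yields $\sup M^2=O_\Q(\rho)$.

\emph{Step 2: a better dual variable.} Let $V$ be as in Lemma~\ref{lem:N}(iii), and fix large $i<i'$. Let $\tau$ be the first time at which $|M|\ge i\sqrt\rho$, $L\ge i$ or $V\notin(1/i,i)$. Let $\tau'$ be the first time at which $V\ge i'$. Both are capped at $T$. Define
\[
\zeta_t=L_\tau M_\tau\,V_{t\wedge\tau'}/V_\tau\quad\text{for }t\ge\tau,\qquad\text{so that }|\zeta_t|\le i^3i'\sqrt\rho .
\]
As $\langle V,S\rangle=0$, the product $\zeta M$ is a local martingale after $\tau$. Write $M_t=\E[M_T|\Fc_t]+M'_t$. The first part is uniformly integrable. The second is a nonnegative supermartingale with $M'_0\le\ell(\theta)$. Passing to the limit along a localizing sequence, we get $\E[\zeta_TM_T]=\E[L_\tau M_\tau^2]+O(\rho^{3/2})$. Also, $\E[\zeta_TC(\theta)]=O(\rho^{3/2})$. Since $RV^2$ is a martingale,
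\[
\E[R_T\zeta_T^2]\le\E[L_\tau M_\tau^2]+i^6\rho\,\E\big[R_T|V_{\tau'}^2-V_T^2|\big].
\]
The last expectation does not depend on $\lambda$ and tends to zero as $i'\to\infty$. Hence \eqref{eq:fen} and Lemma~\ref{lem:N}(i) show that
\[
\E[\Psi(D)]\ge\tfrac12\E[L_\tau M_\tau^2]-o(\rho)=\E\int_0^\tau|\theta-\theta^0-\pi M|_\Gamma^2\,dt-o(\rho).
\]

\emph{Step 3: conclusion.} Let $\mathcal J=\int_0^T|\theta-\theta^0-\pi M|_\Gamma^2\,dt+C(\theta)$. By Step 2 and \eqref{eq:loss},
\[
\E[\mathcal J\wedge k\rho]\le\ell(\theta)+k\rho\,\Q[\tau<T]+o(\rho).
\]
By Step 1, $\limsup_\lambda\Q[\tau<T]\to0$ as $i\to\infty$, so the middle term can be dropped. In particular, $\mathcal J=O_\Q(\rho)$. Lemma~\ref{lem:slow} and $\int_0^T|\theta^0-\xi|^2dt\le2\hf$ now give $J_T(\theta-\sS(\pi M))\le\mathcal J+o_\Q(\rho)$.
\end{proof}

\subsection{Performance of the Two Policies}\label{sec:up}

\begin{proposition}\label{prop:utilup}
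Both policies are admissible and satisfy $\ell(\theta)=\E J_\infty(\bar\theta)+o(\rho)$.
\end{proposition}

\begin{proof}
\emph{Step 1: expansion in probability.} Disregard for now the stopping in case (A3b). By Proposition~\ref{prop:trackup}, Lemma~\ref{lem:N}(ii) applies with $\psi=\bar\theta-\theta^0$. Together with \eqref{eq:S}, it shows that
\[
\langle M\rangle_T+C(\theta)=O_*(\rho),\qquad\E C(\theta)=\E C(\bar\theta)+o(\rho).
\]
In particular, $M$ is a martingale and $\theta$ is admissible. By Lemma~\ref{lem:slow}, $\langle M-N\rangle_T=o_\Q(\rho)$. Thus $(D-N_T)^2=o_\Q(\rho)$, and
\[
\Psi(D)=\tfrac12L_TN_T^2+o_\Q(\rho).
\]
Moreover, $\frac12\E[L_TN_T^2]+\E C(\bar\theta)=\E J_\infty(\bar\theta)+o(\rho)$. By \eqref{eq:loss}, it remains to prove that $\Psi(D)=O_*(\rho)$.

\emph{Step 2: case (A3a).} Here $\theta$ is uniformly bounded, and so is $C(\theta)$ by \eqref{eq:up} and \eqref{eq:S}. Hence $D^2=O_*(\rho)$, and $e^{|D|}$ is bounded in every $L^q$. For utilities of type (I), $\Psi(z)\le Kz^2e^{K|z|}$. This proves the claim.

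\emph{Step 3: case (A3b).} Now $\mu_l$ is exponential with mean at most $K\sqrt{l\lambda}$. H\"older continuity and Doob's inequality give
\[
\sup_{j,t}\big(|\sF_j\xi_t-\xi_t|+|\Delta_t^j|+|f^j_t|\big)\le\Xi\lambda^{\alpha/2},\qquad m+\hf+\rho\le\Xi\lambda^\alpha .
\]
By \eqref{eq:Im}, \eqref{eq:up} and the Burkholder--Davis--Gundy inequality, there is $\alpha'>0$ with
\[
\sup|\theta-\theta^0|+C(\theta)+\sup|M|\le\Xi\lambda^{\alpha'} .
\]
As $\sup|S|\le\Xi$, all $d+1$ holdings are within $\Xi\lambda^{\alpha'}$ of their frictionless counterparts. The latter are at least $1/\Xi$. So trading is stopped with probability $O(\lambda^q)$ for every $q$.

If trading is stopped, terminal wealth lies between $1/\Xi$ and $\Xi$, because $S\ge0$ and all holdings stay positive. Then $\Psi(D)+C(\theta)+\langle M\rangle_T\le\Xi$. Since $\lambda=o(\rho)$, this event contributes $o(\rho)$ in every $L^q$, and Step~1 is unaffected. If trading is not stopped, terminal wealth is at least $X_T^0/2$. Bounded relative risk aversion then gives $\Psi(D)\le KD^2/X_T^0=O_*(\rho)$.
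\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma~\ref{lem:ui} gives \eqref{eq:r3}. Propositions~\ref{prop:trackup} and \ref{prop:utilup} give \eqref{eq:r2} and
\[
\ell^*\le\ell(\theta^{\fw})\le\Hc+\Uc+o(\rho)=O(\rho).
\]
For the reverse inequality, choose admissible $\theta$ with $\ell(\theta)=\ell^*+o(\rho)$. Along any subsequence on which $\ell^*/\rho$ and $(\Hc+\Uc)/\rho$ converge, Propositions~\ref{prop:tracklow} and \ref{prop:utillow} show that the second limit is at most the first. This proves \eqref{eq:r1}.

Suppose that $\ell^*=o(\rho)$ along a subsequence. Then $\E J_\infty(\bar\theta^{\fw})=o(\rho)$, and \eqref{eq:m} gives $m\le\Xi J_\infty(\bar\theta^{\fw})=o_\Q(\rho)$. As $m=O_*(\rho)$, this contradicts $\E m=\rho$. Hence $\ell^*\ge\rho/K$. Finally,
\[
\ell(\theta^{\my})\le2\Hc+o(\rho)\le2\ell^*+o(\rho),\qquad\ell(\theta^{\my})-\ell^*=\Pc+o(\rho).\qedhere
\]
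\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{sec:minimax}

Let $\eps=\sqrt\lambda$, and draw $\mathsf x$ from Wiener measure.

\emph{Step 1: a single path.} The variable $u(h)=\int_0^T(\mathsf x_{t+h}-\mathsf x_t)^2dt$ has mean $Th$ and variance $O(h^3)$. By the Borel--Cantelli lemma, $u(h)/h\to T$ almost surely along $h=k^{-2}$. Brownian paths are H\"older continuous of order $0.45$. So $\sqrt u$ varies by $O(k^{-1.35})=o(k^{-1})$ between consecutive grid points, and the convergence holds as $h\to0$.

Fix such a path. For $h\le1$, $\|\xi_{\cdot+h}-\xi\|^2$ differs from $u(h)$ by $O((b+h)h^{0.9})$, and for $h\ge1$ it is $O(h)$. Since $\varpi$ is the Laplace law with scale $\eps$, we get $m\sim T\eps/2$. Also, $\hf=O(b^{1.9})=o(\eps)$. Hence the market \eqref{eq:test} satisfies Assumption~A.

In this market, \eqref{eq:L1} gives $\Hc\le m+o(\eps)$. The target is deterministic, so only negative times contribute to $\Uc$, and $\Uc\le\frac\eps2|\sF^*\xi_0|^2=o(\eps)$. By Theorem~\ref{thm:main},
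\begin{equation}\label{eq:half}
\ell^*\le T\eps/2+o(\eps).
\end{equation}

\emph{Step 2: a random path.} Under $\Q$, the price $S$ is a Brownian motion whatever $\mathsf x$ is. Now regard $(\mathsf x,S)$ as a planar Brownian motion. The rule is adapted to its filtration. Lemma~\ref{lem:ui} and Proposition~\ref{prop:tracklow} use only (A1), (A2) and the properties of $\Gamma$, which hold for the target $\mathsf x$ with $\Gamma=1$. Here $\Pc=0$, and It\^o's isometry gives $\Uc\sim T\eps/2$. By equality in \eqref{eq:r3}, $\Hc+\Uc\sim T\eps$.

Along a fixed sequence $\lambda\to0$, set
\[
c_0(\mathsf x)=\sup_k\,\limsup\,\E\big[(J_T(\theta)/\eps)\wedge k\,\big|\,\mathsf x\big].
\]
Proposition~\ref{prop:tracklow} and the reverse Fatou lemma show that $c_0$ has mean at least $T$. Thus $c_0(\mathsf x)\ge T$ on a set of positive Wiener measure. Pick $\mathsf x$ in this set for which Step~1 applies. Proposition~\ref{prop:utillow}, with $\pi=0$, gives $\limsup\ell(\theta)/\eps\ge T$ in the corresponding market. Together with \eqref{eq:half}, this completes the proof. \qed

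\section{Sufficient Conditions for Assumption A}\label{sec:suff}

Conditions (A1) and (A3) can be read off the frictionless solution. For (A2), two-sided bounds on the increments of the target suffice.

\begin{proposition}\label{prop:suff}
Let $a=0$ and $G(t)=\lambda t^{-\beta}$ with $\beta\in(0,1)$, or let $a=\lambda$, $G=0$ and $\beta=1$. Suppose that (A1) holds and that, for some $H\in(0,1/2]$, all $s,t\in[0,T]$ and all small $h>0$,
\[
\E|\theta^0_t-\theta^0_s|^4\le K|t-s|^{4H},\qquad\E\int_0^{T/2}|\theta^0_{t+h}-\theta^0_t|^2dt\ge h^{2H}/K .
\]
Then (A2) holds with $b=\sqrt\lambda\log(1/\lambda)$, and $\rho$ is of exact order $\lambda^{2H/(1+\beta)}$.
\end{proposition}

\begin{proof}
The process $\Upsilon$ is stable with index $1+\beta>1$. So $\varpi$ is the law of $\lambda^{1/(1+\beta)}$ times a fixed integrable random variable. The $L^2(\Q)$-norm of $\|\xi_{\cdot+h}-\xi\|^2$ is at most $K(|h|^{2H}+|h|)$, and its mean is at least $|h|^{2H}/K$ for small $h$. Hence $\E[m^2]^{1/2}$ and $\rho$ are both of exact order $\lambda^{2H/(1+\beta)}$, and $\lambda=o(\rho)$. Finally,
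\[
\E[\hf^2]^{1/2}\le Kb^{1+2H}\log(1/b)=o(\rho),
\]
because $H+1/2>2H/(1+\beta)$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{It\^o Targets}

\begin{corollary}\label{cor:ito}
Suppose Assumption~A holds and $d\theta^0=\mu^\theta dt+\sigma^\theta dW^\Q$, with $\E\int_0^T(|\mu^\theta|^4+|\sigma^\theta|^4)\,dt<\infty$. Then $\ell(\theta^{\my})/\ell^*\to1$. If $a=\lambda$ and $G=0$, then
\[
\ell^*=\sqrt\lambda\,\Big(|\theta^0_0-\vartheta|^2_{\mathsf K_0}+\E\int_0^T\operatorname{Tr}\big[\mathsf K_t\,d\langle\theta^0\rangle_t\big]\Big)+o(\sqrt\lambda),\qquad\mathsf K=\Lambda^{1/2}(\Lambda^{-1/2}\Gamma\Lambda^{-1/2})^{1/2}\Lambda^{1/2}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:mom}, the contribution of the drift to $\chi_j\Delta^j$ has norm at most $\Xi\sqrt\lambda\|\mu^\theta\|$. The martingale part has no forecast. So $\Pc=O(n\lambda)=o(\rho)$.

For temporary impact, $\rho=O(\sqrt\lambda)$ and $\ell^*=2\Uc+o(\rho)$. Up to the drift, $\Delta^j_t$ is the integral of $\mu_j([s-t,\infty))$ against $d\xi_s$ over $s>t$, including the jump at $s=0$. Moreover,
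\[
2\int_0^\infty|\mu_j([u,\infty))z|^2_{\Gamma_j}\,du=\sum_i\sqrt{\lambda l_i}\,|P_iz|^2_{\Gamma_j}=\sqrt\lambda\,|z|^2_{\mathsf K_{s_j}} .
\]
Since $n\sqrt\lambda\to0$, It\^o's isometry and dominated convergence give the formula.
\end{proof}

This is the formula of \cite{MMS}, now without Markov structure or a liquidation penalty.

\subsection{Rough Volatility}\label{sec:rough}

Fix $H\in(0,1/2)$. Let $\mathsf g(u)$ be the multiple of $u^{H-1/2}\one_{\{u>0\}}$ with $\int e^{-u}\mathsf g(u)\,du=1$, and set
\[
Y_t=\int_0^t\mathsf g(t-s)\,dW^Y_s .
\]
The Brownian motion $W^Y$ may have any constant correlation with the Brownian motion $W^S$ that drives a single risky asset. Let $\mathsf s\in C^2(\R)$ be nonconstant, bounded together with its derivatives, and bounded below by a positive constant. Let $\mathsf k>0$ be a constant Sharpe ratio, and let $\Phi=0$. We consider two models.
\begin{enumerate}
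\item[(E)] Absolute risk aversion is a constant $\gamma$, $dS=\mathsf s(Y)(\mathsf k\,dt+dW^S)$, and $\Lambda$ is constant.
\item[(P)] Relative risk aversion is a constant $\gamma>\mathsf k/\inf\mathsf s$, $dS=S\,\mathsf s(Y)(\mathsf k\,dt+dW^S)$, and $\vartheta=\theta_0^0$. The process $\Lambda$ is as in (A1), for example $\Lambda=S^2$.
\end{enumerate}
In both models, $d\Q/d\PP$ is proportional to $\exp(-\mathsf kW^S_T)$ and $\theta^0=\mathsf kR/\sqrt\Sigma$, with $R=1/\gamma$ and $R=X^0/\gamma$, respectively. Put $\eta=-\theta^0\,\mathsf s'(Y)/\mathsf s(Y)$.

\begin{theorem}\label{thm:rough}
In model (E) with $a=0$ and $G(t)=\lambda t^{-\beta}$, $\beta\in(0,1)$, Theorem~\ref{thm:main} applies, and $\ell^*$ is of exact order $\lambda^{2H/(1+\beta)}$. In both models with $a=\lambda$ and $G=0$,
\[
\ell^*\sim\lambda^H\,\frac{1+\sin\pi H}{2\sin\pi H}\;\E\int_0^T\Lambda_t^H\Big(\frac{\Sigma_t}{2R_t}\Big)^{1-H}\eta_t^2\,dt,\qquad\frac{\ell(\theta^{\my})}{\ell^*}\to\frac2{1+\sin\pi H}.
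\]
\end{theorem}

\begin{proof}
\emph{Step 1: Assumption A.} Under $\Q$, $W^Y$ has a constant drift. So $Y$ differs from a centered process $Y^\Q$ of the same form by a multiple of $t^{H+1/2}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\theta^0_{t+h}-\theta^0_t=\eta_t\,(Y^\Q_{t+h}-Y^\Q_t)+O\big(h^{2H}+h^{1/2}\big)
\end{equation}
in every $L^q$, uniformly in $t$. The conditional variance of $Y^\Q_{t+h}$ given $\Fc_t$ is a positive multiple of $h^{2H}$. Hence Proposition~\ref{prop:suff} applies. In model (E), (A3a) is clear. In model (P), the risky weight $\mathsf k/(\gamma\mathsf s(Y))$ stays in a compact subset of $(0,1)$, and (A3b) follows from Kolmogorov's continuity theorem.

\emph{Step 2: the limits of $\Uc$ and $\Pc$.} Consider temporary impact, and set $\eps=\sqrt\lambda$ and $k_j=(\Gamma_j/\Lambda_j)^{1/2}$. Then
\[
\Delta_t^j=\int_0^\infty k_je^{-k_ju}(\xi_{t+\eps u}-\xi_t)\,du .
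\]
In every $L^q$, the factor $k_je^{-k_ju}$ is $O((1+u)^{-3})$ and the increment is $O((\eps u)^H)$. After expanding the squares in $\Uc+\Pc$ and $\Pc$ as double integrals in $u$, we may therefore pass to the limit for fixed $t\in(0,T)$ and fixed values of the integration variables. Negative times contribute $O(\lambda^H/n)$.

The variable $\eps^{-H}(Y^\Q_{t+\eps u}-Y^\Q_t)$ is the Wiener integral of
\[
s\mapsto\eps^{-1/2}\big(\mathsf g(r+u)-\mathsf g(r)\big),\qquad r=(t-s)/\eps .
\]
Its forecast is the part with $r>0$. These integrands tend weakly to zero in $L^2$, so the integrals are asymptotically independent of $(\Gamma_t,\Lambda_t,\eta_t)$. Also, $(\Gamma_j,\Lambda_j)\to(\Gamma_t,\Lambda_t)$ for the indices with $\chi_j(t)\neq0$. Let $\mathcal A$ be the expectation in the statement. By \eqref{eq:taylor} and the homogeneity of $\mathsf g$,
\[
\frac{\Uc+\Pc}{\lambda^H}\to\mathcal A\int_\R\varphi^2dr,\qquad\frac{\Uc}{\lambda^H}\to\mathcal A\int_{-\infty}^0\varphi^2dr,\qquad\varphi(r)=\int_0^\infty e^{-u}\big(\mathsf g(r+u)-\mathsf g(r)\big)du .
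\]

\emph{Step 3: the constants.} For $r<0$, we have $\varphi(r)=e^r$, so the second integral equals $1/2$. Since $|\hat{\mathsf g}(\omega)|=|\omega|^{-H-1/2}$, the first one is
\[
\frac1\pi\int_0^\infty\frac{\omega^{1-2H}}{1+\omega^2}\,d\omega=\frac1{2\sin\pi H}.
\]
By Theorem~\ref{thm:main}, $\ell^*\sim(\Uc+\Pc)+\Uc$ and $\ell(\theta^{\my})\sim2(\Uc+\Pc)$. Both formulas follow.
\end{proof}

\end{document}
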